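# Sharp Approximation Rates for Gaussian Whitney Forms of Positive Degree, With and Without Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitney's construction turns $N$ Gaussian radial basis functions (GRBFs) on $\mathbb R^d$ into about $N^{k+1}/(k+1)!$ differential $k$-forms. The approximation power of these spaces is determined here. Suppose the GRBFs share a fixed covariance and their means are drawn independently from a bounded, compactly supported density. Then, almost surely, the unit ball of a Gaussian native space is approximated on bounded domains with error $\exp(-(c_{d,k}+o(1))N^{(k+1)/d}\log N)$, for an explicit constant $c_{d,k}$. For $1\le k\le d$, fitting all means and full covariance matrices to each target does not improve this constant. For $k=0$ it does. When $k\ge1$, matching algebraic rates are also obtained for Sobolev classes on bounded domains and weighted Sobolev classes on $\mathbb R^d$. The main step is an asymptotic maximal-rank theorem for sums of generic points, proved by specializing to positive characteristic. All results are asymptotic in $N$ and assume exact arithmetic.

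## 1. Introduction

Structure-preserving surrogate models need trial spaces for fields and fluxes as well as for scalars. Whitney's formula supplies such spaces from any family of scalar functions. It has been applied to learned partitions of unity [2], and related products of Laplace eigenfunctions appear in [5]. Actor, Gruber, Cyr and Trask [1] apply it to GRBFs with trainable means and covariances. Their forms need no mesh, and the inner products of these forms over $\mathbb R^d$ are Gaussian moments with closed expressions.

For scalars, Gaussian approximation is well understood. On a cube, interpolation at fill distance $h$ has error $O(e^{-c|\log h|/h})$ for targets in the native space [17]. On an interval, the optimal error with $N$ nodes is $(N!)^{-1/2}$ up to an exponential factor [11]. The polynomial limits of coalescing exponentials and Gaussians are described in [7, 10].

For forms of positive degree we know of no earlier rate. The gap is pointed out in [1, §7.4], where the one-form error is expected to decrease only under training. The scalar theory does not transfer directly. With a common covariance, a Whitney form built from $k+1$ GRBFs is a Gaussian centered at the barycenter of their means, and it carries only the direction of the simplex they span. Moreover, the order $N^{k+1}$ barycenters and directions depend on just $dN$ numbers. For equispaced means, almost all of the forms are redundant.

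We show that random means remove this redundancy asymptotically, and that training then cannot improve the rate. The contributions are:

- The exact leading exponent of the error on native spaces, for every degree $k$, when the covariance is fixed and the means are random;
- A lower bound with the same constant for fully trained means and covariances when $k\ge1$, valid for almost every target drawn from a Gaussian measure;
- Sharp algebraic orders for targets of finite smoothness when $k\ge 1$, on bounded domains and on $\mathbb R^d$;
- A proof that the mixed problem tested in [1] converges without training, given unit covariances and random means.

Several tools are borrowed. Colliding points into multiple points, and placing multiple points in grids, are classical methods in interpolation theory [3, 9, 14]. The multiplicity estimate we use is due to Dvir, Kopparty, Saraf and Sudan [8]. Comparing upper and lower bounds for an integer determinant is a standard device in transcendence theory. Lower bounds by counting sign patterns go back to Warren [16]; see [13] for radial basis functions.

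## 2. The results at a glance

Fix $d\ge1$ and $0\le k\le d$. Put $b=\binom dk$, and identify $k$-forms with $\mathbb R^b$-valued functions. Let $\phi_i=e^{q_i}$, $1\le i\le N$, be Gaussian densities with means $m_i$ and positive definite covariances $\Sigma_i$. As in [1], adjoin $\phi_0=1$ and $q_0=0$. For $I=\{i_0<\dots<i_k\}\subset\{0,\dots,N\}$, the Whitney form is

$$
\begin{aligned}
W_I&=k!\sum_{j=0}^k(-1)^j\phi_{i_j}\,\mathrm d\phi_{i_0}\wedge\dots\wedge\widehat{\mathrm d\phi_{i_j}}\wedge\dots\wedge \mathrm d\phi_{i_k}\\
&=k!\Big(\prod_{i\in I}\phi_i\Big)(\mathrm dq_{i_1}-\mathrm dq_{i_0})\wedge\dots\wedge(\mathrm dq_{i_k}-\mathrm dq_{i_0}).
\end{aligned}\tag{2.1}
$$

The *trained class* $\mathcal T_N^k$ is the union of the spaces $\operatorname{span}\{W_I\}$ over all means and covariances. No bound is imposed on these parameters or on the coefficients. The *untrained space* $V_N^k$ is the span obtained from the first $N$ Gaussians in the following model.

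**Hypothesis 2.1.** All covariances equal a fixed positive definite matrix $\Sigma$. The means $m_1,m_2,\dots$ are independent and have a common density that is bounded and compactly supported.

Throughout, $\Omega\subset\mathbb R^d$ is nonempty, bounded and open. It need not contain the means. Fix any $\varsigma>0$. The native space of the kernel $e^{-|x-y|^2/2\varsigma^2}$ has the orthonormal basis [15]

$$
e_\alpha(x)=e^{-|x|^2/2\varsigma^2}\frac{x^\alpha}{\varsigma^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d .
$$

Let $\mathcal B$ be the set of forms $\sum u_\alpha e_\alpha$ with $u_\alpha\in\mathbb R^b$ and $\sum|u_\alpha|^2\le1$. Write

$$
E(\mathcal U,\mathcal V)_Y=\sup_{u\in\mathcal U}\inf_{v\in\mathcal V}\|u-v\|_Y,
\qquad
c_{d,k}=\frac{k+1}{2d}\Big(\frac{(d-k)!}{k+1}\Big)^{1/d}.
$$

**Theorem 2.2 (Native spaces).** *Let $t\ge0$ be an integer.*

*(a) Under Hypothesis 2.1, almost surely as $N\to\infty$,*

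$$
E(\mathcal B,V_N^k)_{H^t(\Omega)}=\exp\!\big(-(c_{d,k}+o(1))\,N^{(k+1)/d}\log N\big).\tag{2.2}
$$

*(b) Let $k\ge1$. Then $E(\mathcal B,\mathcal T_N^k)_{H^t(\Omega)}$ also satisfies (2.2). So does $\operatorname{dist}_{H^t(\Omega)}(u,\mathcal T_N^k)$ for almost every*

$$
u=\sum_\alpha2^{-|\alpha|}\xi_\alpha e_\alpha,\tag{2.3}
$$

*where the $\xi_\alpha$ are independent standard normal vectors in $\mathbb R^b$.*

The restriction $k\ge1$ in (b) is necessary, by Proposition 7.2.

For finite smoothness, let $\mathcal U^s$ be the unit ball of $H^s(\mathbb R^d)$. Let $\mathcal X^s$ be the unit ball of the weighted norm $\|u\|_{X^s}=\sum_{|\alpha|+|\beta|\le s}\|x^\alpha\partial^\beta u\|_{L^2(\mathbb R^d)}$.

**Theorem 2.3 (Finite smoothness).** *Let $s>t\ge0$ be integers. Under Hypothesis 2.1, almost surely for all large $N$,*

$$
E(\mathcal U^s,V_N^k)_{H^t(\Omega)}\le CN^{-\frac{(k+1)(s-t)}{d}},\qquad
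E(\mathcal X^s,V_N^k)_{H^t(\mathbb R^d)}\le CN^{-\frac{(k+1)(s-t)}{2d}}.
$$

*If $k\ge1$, both reverse inequalities hold for large $N$, with a smaller positive constant, even when $V_N^k$ is replaced by $\mathcal T_N^k$.*

For fluxes, where $k=d-1$, these orders in $N$ do not depend on $d$. The number of linear unknowns is still of order $N^{k+1}$.

The constant $c_{d,k}$ comes from a dimension count. Polynomial $k$-forms of degree at most $n$ span a space of dimension $M_n=b\binom{n+d}{d}$. This matches the number of Whitney forms, to leading order, at

$$
n_*=\Big(\frac{(d-k)!}{k+1}\Big)^{1/d}N^{(k+1)/d},
\qquad\text{since}\qquad
\frac{b\,n_*^d}{d!}=\frac{N^{k+1}}{(k+1)!}.\tag{2.4}
$$

The right side of (2.2) equals $\exp(-(\frac12+o(1))n_*\log n_*)$. To turn this count into a proof, three questions must be answered:

1. Do Whitney forms with generic means match all Taylor coefficients up to degree $(1-\varepsilon)n_*$?
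2. Is this matching stable enough when the means are random?
3. Can the $O(N)$ trainable parameters, which enter exponentially, do the work of many linear coefficients?

Section 3 formulates the matching problem, and Sections 4–6 answer the questions in order. Examples follow in Section 7. The cited results used in the proofs are stated in Appendix A.

## 3. Approximation as a Moment Problem

Double bars denote norms of functions. Single bars denote Euclidean norms, including the norm of a polynomial's coefficient vector; for a multi-index, $|\alpha|$ is its order. Constants $C$ may change from line to line. They depend on the fixed data, but not on $N$ or $n$.

In Sections 3–5 only index sets $I\subset\{1,\dots,N\}$ of size $k+1$ are used. Under Hypothesis 2.1, set $a_i=\Sigma^{-1}m_i$ and

$$
g(x)=e^{-\frac{k+1}{2}x^\top\Sigma^{-1}x},\qquad a_I=\sum_{i\in I}a_i,\qquad
\omega_I(a)=(a_{i_1}-a_{i_0})\wedge\dots\wedge(a_{i_k}-a_{i_0}),
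$$

with $\omega_I=1$ when $k=0$. By (2.1), $W_I$ is a positive multiple of $g(x)e^{a_I\cdot x}\omega_I$. The vectors $a_I$ and $\omega_I$ are uniformly bounded.

On polynomial forms $P=\sum_{|\alpha|\le n}P_\alpha x^\alpha$, define

$$
A_nP=\big(P(a_I)\cdot\omega_I\big)_I .
$$

The matrix $A_n$ has $\binom N{k+1}$ rows and $M_n$ columns. Its entries are integer polynomials in the coordinates of the $a_i$. For a polynomial form $F$, write $[F]=\max_\alpha|\partial^\alpha F(0)|$.

**Lemma 3.1.** *Suppose that $n\ge n_*/3$ and that $|P|\le\Lambda|A_nP|$ for all $P$ of degree at most $n$. Then for each polynomial form $F$ of degree at most $n$ there is $v\in V_N^k$ with*

$$
\|v-gF\|_{H^t(\Omega)}\le\frac{C^n\Lambda[F]}{n!},\qquad
\|v-gF\|_{H^t(\mathbb R^d)}\le\frac{C^n\Lambda[F]}{\sqrt{n!}}.
$$

*Proof.* The transpose $A_n^\top$ has a right inverse of norm at most $\Lambda$. Both dimensions of $A_n$ are $O(n^d)$. Hence there are coefficients with

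$$
\sum_Ic_Ia_I^\alpha\omega_I=\partial^\alpha F(0)\quad(|\alpha|\le n),\qquad\sum_I|c_I|\le C^n\Lambda[F].
$$

For $v=g\sum_Ic_Ie^{a_I\cdot x}\omega_I$, expanding the exponentials gives

$$
v-gF=\sum_Ic_I\omega_I\sum_{j>n}\frac{g(x)(a_I\cdot x)^j}{j!}.
$$

The function $g(x)(a_I\cdot x)^j$ has norm at most $C^j$ in $H^t(\Omega)$, and at most $C^j\sqrt{j!}$ in $H^t(\mathbb R^d)$. Sum over $j$, using $j!\ge n!\,(j-n)!$. ∎

## 4. Maximal Rank Through Finite Fields

The count (2.4) shows that $A_n$ cannot be injective beyond degree $(1+o(1))n_*$. The next result shows that this bound is attained.

**Theorem 4.1.** *Let $0<\varepsilon<1$. For all large $N$ and all $n\le(1-\varepsilon)n_*$, some $M_n\times M_n$ minor of $A_n$ is a nonzero polynomial in $a_1,\dots,a_N$.*

It suffices to find one configuration, over any field, for which $A_n$ is injective. We use characteristic $p$ because the grid $\mathbb F_p^d$ is closed under addition, so random sums cover it evenly. The sums landing on one grid point typically involve disjoint sets of indices. They can therefore be perturbed independently, and together they force vanishing to high order at that point.

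*Proof.* Put $\delta=\varepsilon/4$. Fix an integer $\mu$ so large that $R=\binom{\mu-1+d}{d}$ satisfies

$$
\frac{1+\delta}{\delta^2bR}<\delta,\qquad d!\,R\le(1+\delta)\mu^d.\tag{4.1}
$$

The ratio of consecutive primes tends to one. We can therefore choose primes $p=p(N)\to\infty$ such that

$$
\lambda:=\binom N{k+1}p^{-d}\longrightarrow(1+\delta)bR.\tag{4.2}
$$

Assume $p>\max(\mu,k+1)$.

*Step 1: distributing the sums.* Draw $\tau_1,\dots,\tau_N$ independently and uniformly from $\mathbb F_p^d$. Put $\tau_I=\sum_{i\in I}\tau_i$ and $\mathcal I_z=\{I:\tau_I=z\}$. Call $z\in\mathbb F_p^d$ *good* if

1. $\mathcal I_z$ has at least $bR$ members;
2. its members are pairwise disjoint;
3. for any $b$ distinct members, the vectors $\omega_I(\tau)$ form a basis of $\mathbb F_p^b$.

Fix $z$. Each of two distinct index sets has an element that the other lacks, so the $\tau_I$ are uniform and pairwise independent. Thus $\#\mathcal I_z$ has mean $\lambda$ and variance at most $\lambda$. By Chebyshev's inequality, condition 1 fails with probability at most

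$$
\frac{\lambda}{(\lambda-bR)^2}=\frac{1+\delta}{\delta^2bR}+o(1).
$$

There are $O(N^{2k+1})$ pairs of distinct intersecting index sets. Hence condition 2 fails with probability $O(N^{2k+1}p^{-2d})=O(1/N)$.

For condition 3, fix $b$ pairwise disjoint index sets. Since $p\nmid k+1$, the map

$$
(\tau_{i_0},\dots,\tau_{i_k})\mapsto(\tau_I,\ \tau_{i_1}-\tau_{i_0},\dots,\tau_{i_k}-\tau_{i_0})
$$

is bijective. Conditioned on all $b$ sums being $z$, the $kb$ differences are therefore independent and uniform. The determinant of the $b$ vectors $\omega_I(\tau)$ is a polynomial of degree at most $kb$ in these differences. It is not the zero polynomial, because the differences can be chosen to produce the coordinate $k$-forms. By Fact A.1 it vanishes with probability at most $kb/p$. The expected number of disjoint $b$-tuples in $\mathcal I_z$ violating condition 3 is thus at most $\lambda^bkb/p=o(1)$.

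By (4.1), each $z$ is good with probability at least $1-\delta$ once $N$ is large. Fix $\tau$ for which at least $(1-\delta)p^d$ points are good.

*Step 2: independence at a good point.* Let $w_1,\dots,w_N$ be vectors of $d$ indeterminates each. Put $\mathbb K=\mathbb F_p(w_1,\dots,w_N)$ and $w_I=\sum_{i\in I}w_i$. We claim that if $z$ is good and $Q\in\mathbb K[y]^b$ has degree less than $\mu$, then

$$
Q(w_I)\cdot\omega_I(\tau)=0\ \text{ for all }I\in\mathcal I_z\quad\Longrightarrow\quad Q=0.\tag{4.3}
$$

Select $bR$ members of $\mathcal I_z$ and split them into $R$ groups of size $b$. For free vector variables $y_I$, the equations $Q(y_I)\cdot\omega_I(\tau)=0$ form a square linear system in the coefficients of $Q$. Its determinant $\Gamma$ is a polynomial over $\mathbb F_p$ in the $y_I$.

Assign the $R$ points of $\{y\in\mathbb N_0^d:\sum_c y_c<\mu\}$ to the $R$ groups, and set each $y_I$ equal to the point of its group. By condition 3, the equations now say that $Q$ vanishes at these $R$ points. Newton's interpolation formula, valid because $p>\mu$, gives $Q=0$. So $\Gamma$ is a nonzero polynomial. By condition 2, the coordinates of the selected $w_I$ are algebraically independent over $\mathbb F_p$. Hence $\Gamma$ does not vanish at $y_I=w_I$, which proves (4.3).

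*Step 3: degeneration.* Let $\eta$ be another indeterminate, and specialize

$$
a_i=\tau_i+\eta w_i .
$$

Suppose that $A_nP=0$ for a nonzero $P\in\mathbb K(\eta)[x]^b$ of degree at most $n$. Rescale $P$ so that its coefficients lie in $\mathbb K[\eta]$ and its reduction $P_0$ modulo $\eta$ is nonzero. We show that every component of $P_0$ vanishes to order at least $\mu$ at each good point $z$.

Suppose not. Let $\eta^\nu$ be the highest power of $\eta$ that divides every coefficient of $P(z+\eta y)$, viewed as a polynomial in $y$. The coefficient of $y^\alpha$ is $\eta^{|\alpha|}$ times the corresponding coefficient of $P(z+y)$. By assumption, one of the latter with $|\alpha|<\mu$ is nonzero modulo $\eta$, so $\nu<\mu$. It follows that

$$
Q(y)=\eta^{-\nu}P(z+\eta y)\bmod\eta
$$

is nonzero and has degree at most $\nu$. For $I\in\mathcal I_z$ we have $a_I=z+\eta w_I$ and $\omega_I(a)\equiv\omega_I(\tau)$ modulo $\eta$. Dividing the equation $P(a_I)\cdot\omega_I(a)=0$ by $\eta^\nu$ and reducing gives $Q(w_I)\cdot\omega_I(\tau)=0$. This contradicts (4.3).

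*Step 4: counting multiplicities.* Apply Fact A.1 to a nonzero component of $P_0$ on the grid $\mathbb F_p^d\subset\mathbb K^d$. It gives $(1-\delta)p^d\mu\le np^{d-1}$. By (2.4), (4.1) and (4.2),

$$
(\mu p)^d=(1+o(1))\frac{\mu^dn_*^d}{(1+\delta)\,d!\,R}\ge(1+o(1))\frac{n_*^d}{(1+\delta)^2}.
$$

Therefore $n\ge(1-3\delta-o(1))n_*$. For large $N$ this contradicts $n\le(1-4\delta)n_*$.

The specialized matrix is thus injective. One of its $M_n\times M_n$ minors is nonzero in $\mathbb K(\eta)$, so the corresponding integer polynomial is nonzero. ∎

## 5. Error Rates Without Training

Theorem 4.1 gives injectivity for almost all real means, but Lemma 3.1 needs a bound on the smallest singular value. Integrality of the minor bounds the product of the singular values from below. To control the smallest one, we use the fact that if $A_nP$ is small, then so is the image of every low-degree multiple of $P$. One small singular value thus forces many.

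**Theorem 5.1.** *Assume Hypothesis 2.1. Let $0<\varepsilon\le1/2$ and $n=\lfloor(1-\varepsilon)n_*\rfloor$. There is $K$, independent of $N$, such that for large $N$, with probability at least $1-e^{-N}$,*

$$
|P|\le e^{Kn}|A_nP|\qquad\text{for all polynomial forms }P\text{ of degree at most }n.
$$

*Proof.* Put $n'=\lfloor(1-\varepsilon/2)n_*\rfloor$. By Theorem 4.1, $A_{n'}$ has a square submatrix $A'$ of size $M_{n'}$ whose determinant $\Delta$ is a nonzero integer polynomial.

A coordinate of $a_i$ occurs in at most $\binom{N-1}{k}$ rows, with degree at most $n'+1$ in each entry. The degree of $\Delta$ in each variable is therefore at most

$$
\ell=(n'+1)\binom{N-1}{k},\qquad\text{and}\qquad\ell N\le Cn_*^{d+1}.
$$

*A lower bound for the determinant.* Let the interval $J$ be bounded and contain all possible coordinates of the $a_i$. The integrals $\int_J|x-\zeta|^{-1/2}dx$ are bounded uniformly in $\zeta\in\mathbb C$. By Hölder's inequality with $\ell$ factors, every monic polynomial $f$ of degree at most $\ell$ satisfies

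$$
\int_J|f(x)|^{-1/(2\ell)}dx\le C.
$$

Integrate $|\Delta|^{-1/(2\ell)}$ one variable at a time. Each integration costs a factor $C$ and replaces the polynomial by its leading coefficient in that variable. After $dN$ steps a nonzero integer remains. The joint density of the $a_i$ is at most $C^N$, so $\mathbb E|\Delta|^{-1/(2\ell)}\le C^N$. By Markov's inequality, with probability at least $1-e^{-N}$,

$$
|\Delta|\ge e^{-C\ell N}\ge e^{-Cn_*^{d+1}}.\tag{5.1}
$$

*An upper bound for the determinant.* Let $P$ have degree at most $n$ and $|P|=1$, and put $\rho=|A_nP|$. Let $Q$ range over scalar polynomials of degree at most $n'-n$. The products $QP$ form a space of dimension

$$
r=\binom{n'-n+d}{d}\ge\frac{(\varepsilon n_*/2)^d}{d!}.
$$

Fact A.2, applied to each component, gives $|QP|\ge2^{-dn'}|Q|$. Also $(A_{n'}(QP))_I=Q(a_I)(A_nP)_I$ and $|Q(a_I)|\le e^{Cn_*}|Q|$. Hence

$$
|A'(QP)|\le e^{Cn_*}\rho\,|QP|.
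$$

So at least $r$ singular values of $A'$ are at most $e^{Cn_*}\rho$. All of them are at most $e^{Cn_*}$, and there are $M_{n'}=O(n_*^d)$ in total. Thus $|\Delta|\le e^{Cn_*^{d+1}}\rho^r$. Comparison with (5.1) gives $\rho\ge\exp(-C\varepsilon^{-d}n_*)$. ∎

*Proof of the upper bounds in Theorems 2.2 and 2.3.* By the Borel–Cantelli lemma, the following holds almost surely. For every rational $\varepsilon\in(0,1/2]$ and all large $N$, Lemma 3.1 applies with $n=\lfloor(1-\varepsilon)n_*\rfloor$ and $\Lambda=e^{Kn}$.

Let $u\in\mathcal B$. By Cauchy–Schwarz, $u/g$ is entire and bounded by $e^{C|z|^2}$ on $\mathbb C^d$. Cauchy's estimate on the polydisc of radius $\sqrt j$ bounds its Taylor coefficients of order $j$ by $C^j/\sqrt{j!}$. Its Taylor polynomial $F$ of degree $n$ therefore satisfies

$$
\|u-gF\|_{H^t(\Omega)}\le\frac{C^n}{\sqrt{n!}},\qquad[F]\le C^n\sqrt{n!}.\tag{5.2}
$$

Lemma 3.1 now yields

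$$
E(\mathcal B,V_N^k)_{H^t(\Omega)}\le\frac{C^ne^{Kn}}{\sqrt{n!}}
=\exp\Big(-\frac{1-\varepsilon+o(1)}{2}\,n_*\log n_*\Big).
$$

Letting $\varepsilon\to0$ proves the upper bound in (2.2). The upper bounds in part (b) follow, because $V_N^k\subset\mathcal T_N^k$ and the form (2.3) almost surely has finite native norm.

For Theorem 2.3, take $\varepsilon=1/2$ and $j=\lfloor n/2\rfloor$. If $u\in\mathcal U^s$, apply Fact A.4(i) to $u/g$ on a cube containing $\Omega$. This gives $F$ of degree at most $j$ with

$$
\|u-gF\|_{H^t(\Omega)}\le Cj^{t-s},\qquad [F]\le C^jj!.
$$

If $u\in\mathcal X^s$, Fact A.4(ii) gives $F$ of degree at most $j$ with

$$
\|u-gF\|_{H^t(\mathbb R^d)}\le Cj^{(t-s)/2},\qquad [F]\le C^j\sqrt{j!}.
$$

In both cases Lemma 3.1 adds an error of at most $C^ne^{Kn}\sqrt{j!/n!}$, which is below $e^{-n}$ for large $N$. Finally, $j$ is of order $N^{(k+1)/d}$. ∎

## 6. The Limits of Training

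For a linear space, the usual dimension argument suffices.

**Lemma 6.1.** *If $V$ is a linear space of $k$-forms with $\dim V<M_n$ and $n\ge1$, then $E(\mathcal B,V)_{L^2(\Omega)}\ge C^{-n}/\sqrt{n!}$.*

*Proof.* Choose a nonzero $u=e^{-|x|^2/2\varsigma^2}F$, with $\deg F\le n$, that is orthogonal to $V$ in $L^2(\Omega)$. Its native norm is at most $C^n\sqrt{n!}\,|F|$. By Fact A.4(i) on a cube inside $\Omega$, $|F|\le C^n\|u\|_{L^2(\Omega)}$. ∎

Since $\dim V_N^k\le\binom{N+1}{k+1}$, the lemma applies with $n=\lceil(1+\varepsilon)n_*\rceil$ for every $\varepsilon>0$ and large $N$. This completes the proof of Theorem 2.2(a).

For the trained class we count sign patterns. On a grid, the values of a Gaussian are monomials in a few parameters, but these monomials have high degree. That would cost a logarithmic factor in the count. We avoid the loss by splitting the exponents into digits.

**Lemma 6.2.** *Let $k\ge1$, $t\ge0$, $N\ge2$ and $1\le L\le N^{k+2}$. There is a polynomial map $\Psi$, of degree at most $\gamma=\gamma(d,t)$, in*

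$$
D=\binom{N+1}{k+1}+O(N^{3/2})=(1+o(1))\frac{b\,n_*^d}{d!}
$$

*real variables, with the following property. For all $v\in\mathcal T_N^k$, $x\in\mathbb R^d$ and $h>0$, the vector $(\partial_1^tv(x+hz))_{z\in\{0,\dots,L\}^d}$ lies in the image of $\Psi$.*

*Proof.* Write $q_i(x+hz)=\sum_{|\beta|\le2}\theta_{i\beta}z^\beta$, and let $B=\lceil\sqrt N\rceil$. Each integer $z^\beta\le N^{2k+4}$ has an expansion $\sum_{l=0}^{4k+8}j_lB^l$ with digits $0\le j_l<B$. Treat the $O(N^{3/2})$ numbers

$$
\exp(\theta_{i\beta}\,jB^l),\qquad 0\le j<B,\quad0\le l\le4k+8,
$$

as free variables. Then each value $\phi_i(x+hz)$ is a monomial in them of degree $\binom{d+2}2(4k+9)$.

Take as further variables the $O(N)$ entries of $\nabla q_i(x)$, $\nabla^2q_i$ and $h\nabla^2q_i$, together with the $\binom{N+1}{k+1}$ coefficients of $v$. Each gradient $\nabla q_i(x+hz)$ is linear in these variables. By (2.1), $\partial_1^tW_I$ is $\prod_{i\in I}\phi_i$ times a polynomial of degree at most $k+t$ in the gradients and Hessians. The required samples are thus polynomials of bounded degree. Finally, $N^{3/2}=o(N^{k+1})$ because $k\ge1$. ∎

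*Proof of the lower bound in Theorem 2.2(b).* It suffices to treat the random form (2.3) in $L^2(\Omega)$. Fix $0<\varepsilon<1$, and put

$$
n=\lceil(1+\varepsilon)n_*\rceil,\qquad M=M_n,\qquad Z=\{z\in\mathbb N_0^d:|z|\le n\}.
$$

Choose $x_0$ and a constant $c>0$ such that, with $h=c/n$, the disjoint cubes $x_0+hz+[0,h)^d$, $z\in Z$, lie in $\Omega$. Take $\Psi$ from Lemma 6.2 with $L=n$ and $t=0$, and keep only its $M$ coordinates belonging to $Z$. For large $N$,

$$
(1+\varepsilon/2)D\le M\le CD.\tag{6.1}
$$

For $x\in x_0+[0,h)^d$, let $Y_x=(u(x+hz))_{z\in Z}\in\mathbb R^M$.

*The covariance of $Y_x$.* The polynomial of degree at most $n$ with values $y_z$ at the nodes $x+hz$ is given by Newton's formula:

$$
F(x')=\sum_{|\alpha|\le n}y^{[\alpha]}\prod_{l=1}^d\binom{(x_l'-x_l)/h}{\alpha_l}.
$$

Here $y^{[\alpha]}$ is the forward difference of order $\alpha$ at $z=0$, so $|y^{[\alpha]}|\le2^n|y|$. The absolute values of the coefficients of each binomial sum to at most $(Cn)^{\alpha_l}/\alpha_l!\le e^{Cn}$. Hence $|F|\le C^n|y|$.

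It follows that the square matrix taking $(\xi_\alpha)_{|\alpha|\le n}$ to its contribution to $Y_x$ has smallest singular value at least

$$
\sigma=C^{-n}/\sqrt{n!},
$$

uniformly in $x$. The covariance of $Y_x$ is therefore at least $\sigma^2$ times the identity. So $Y_x$ has the law of $Y'+\sigma\zeta$, where $\zeta$ is standard normal and independent of $Y'$.

*The distance from the image of $\Psi$.* Condition on $Y'$, and let $T=\lceil N^{4/\varepsilon}\rceil$. Partition $(-N,N]^M$ into half-open cubes of side $1/T$. The cube containing a point is determined by $M(2NT+1)$ comparisons with thresholds. By Fact A.3 and (6.1), the image of $(\Psi-Y')/\sigma$ meets at most $(CNT)^D$ cubes.

If $|\zeta|_\infty\le N-2$ and $\zeta$ is within $1/T$ of this image in the maximum norm, then $\zeta$ lies in the threefold enlargement of one of those cubes. The density of $\zeta$ is at most one. Thus, for large $N$,

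$$
\begin{aligned}
\mathbb P\big(\operatorname{dist}_\infty(Y_x,\operatorname{im}\Psi)<\sigma/T\big)
&\le2Me^{-(N-2)^2/2}+(CNT)^D(3/T)^M\\
&\le2Me^{-(N-2)^2/2}+(CNT^{-\varepsilon/2})^D\le N^{-2}.
\end{aligned}
$$

*From samples to integrals.* Apply Fubini's theorem and Markov's inequality. With probability at least $1-2N^{-2}$, this distance is at least $\sigma/T$ for a set of base points $x$ of measure at least $h^d/2$. On that event, every $v\in\mathcal T_N^k$ satisfies

$$
\|u-v\|_{L^2(\Omega)}^2\ge\int_{x_0+[0,h)^d}\sum_{z\in Z}|(u-v)(x+hz)|^2dx\ge\frac{h^d\sigma^2}{2T^2}.
$$

By Borel–Cantelli, almost surely this holds for all large $N$. Hence

$$
\operatorname{dist}_{L^2(\Omega)}(u,\mathcal T_N^k)\ge\exp\Big(-\frac{1+\varepsilon+o(1)}2\,n_*\log n_*\Big).
$$

Let $\varepsilon\to0$ along a sequence. Normalizing one such $u$ gives the bound for $\mathcal B$. ∎

*Proof of the lower bounds in Theorem 2.3.* Apply Lemma 6.2 with $L=\lceil C_1n_*\rceil$, so that $\Psi$ has $M=b(L+1)^d$ coordinates. For a large constant $C_1$, Fact A.3 bounds the number of sign patterns of $\Psi$ by

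$$
(4e\gamma M/D)^D<e^{M/8},
$$

where zero is counted as negative. By Hoeffding's inequality, at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$ lies within Hamming distance $M/4$ of a given pattern. Hence there is $y=(y_z)\in\{\pm1\}^M$ whose squared distance from the image of $\Psi$ is at least $M/4$.

Choose $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\partial_1^t\chi=1$ on $[-\frac14,\frac14]^d$. For $0<h\le1$, set

$$
u(x)=h^t\sum_{z\in\{0,\dots,L\}^d}y_z\,\chi\Big(\frac{x-x_0}h-z\Big).
$$

For every $x\in x_0+h[-\frac14,\frac14]^d$ we have $\partial_1^tu(x+hz)=y_z$. Integrating over these $x$ shows that every $v\in\mathcal T_N^k$ satisfies

$$
\|\partial_1^t(u-v)\|_{L^2}\ge c(Lh)^{d/2}
$$

on the union of the grid cells.

On $\Omega$, take $h$ to be a small constant multiple of $1/L$, and choose $x_0$ so that all cells lie in $\Omega$. Then $\|u\|_{H^s}\le Ch^{t-s}(Lh)^{d/2}$, and the relative error is at least $cL^{t-s}$.

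On $\mathbb R^d$, take $x_0=0$ and $h=L^{-1/2}$. Each derivative and each factor of $x$ then costs at most $C/h$. So $\|u\|_{X^s}\le Ch^{t-s}(Lh)^{d/2}$, and the relative error is at least $cL^{(t-s)/2}$. ∎

## 7. Examples

### 7.1. Variational Problems

Let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product on $\Omega$ or on $\mathbb R^d$, and consider

$$
\langle\mathrm du,\mathrm dv\rangle+\langle u,v\rangle=\langle f,v\rangle .
$$

Its Galerkin solution is the best approximation in a norm dominated by the $H^1$ norm. The upper bounds with $t=1$ therefore apply to it whenever the exact solution lies in the relevant class. On $\mathbb R^d$ the matrices are assembled exactly by the formulae of [1, §5]. On $\Omega$ the integrals must be taken over $\Omega$ itself.

The mixed problem of [1, §7.4] is posed on $\mathbb R^3$. It reads $F-\nabla u=G$ and $\nabla\cdot F=f$, with

$$
G=e^{-|x-\mathbf 1/2|^2}\mathbf 1,\qquad f=\nabla\cdot G,\qquad\mathbf 1=(1,1,1).
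$$

Its solution is $u=0$, $F=G$. The Galerkin scheme seeks $F_N\in V_N^1$ and $u_N\in\operatorname{span}\{\phi_1,\dots,\phi_N\}$ such that

$$
\langle F_N-\nabla u_N,w\rangle=\langle G,w\rangle,\qquad-\langle F_N,\nabla v\rangle=\langle f,v\rangle
$$

for all $w$ and $v$ in the same two spaces.

**Corollary 7.1.** *Assume Hypothesis 2.1 with $\Sigma$ the identity, and exact integration. Then $u_N=0$ and, almost surely,*

$$
\|F-F_N\|_{L^2(\mathbb R^3)}\le\exp\big(-(\tfrac13-o(1))N^{2/3}\log N\big).
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V_N^1$. This space contains each $\nabla\phi_i$, so the first equation gives $F_N=\nabla u_N+\Pi G$. The second then gives $\langle\nabla u_N,\nabla v\rangle=0$ for all $v$. Hence $u_N=0$ and $F_N=\Pi G$.

Here $g=e^{-|x|^2}$ and $G/g=e^{-3/4}e^{x\cdot\mathbf 1}\mathbf 1$. The Taylor polynomial $H$ of $G/g$ of degree $n$ satisfies $[H]\le\sqrt3$ and $\|G-gH\|_{L^2}\le C^n/\sqrt{n!}$. Apply Lemma 3.1 and Theorem 5.1 as in Section 5, and note that $c_{3,1}=1/3$. ∎

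Thus training is not needed for convergence on this problem. The corollary is asymptotic and makes no prediction for the particular runs with $N\le32$ reported in [1].

### 7.2. Equispaced Means

Let $k\ge1$. Suppose the means form an equispaced Cartesian grid and share a covariance, which may depend on $N$. The sums $a_I$ then take at most $(k+1)^dN$ values, so the forms with $0\notin I$ span a space of dimension $O(N)$. The remaining forms satisfy $W_{\{0\}\cup I'}=\mathrm dW_{I'}$ and obey the same bound.

By Lemma 6.1, the error on $\mathcal B$ is at least $\exp(-CN^{1/d}\log N)$. Equispaced means therefore reduce the power of $N$ in (2.2) from $(k+1)/d$ to at most $1/d$.

### 7.3. Training in Degree Zero

For scalars, the shape parameters outnumber the linear coefficients, and training does improve the constant.

**Proposition 7.2.** *Let $k=0$ and $\kappa=((d+1)(d+2)/4)^{1/d}>1$. Then*

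$$
E(\mathcal B,\mathcal T_N^0)_{H^t(\Omega)}\le\exp\big(-(\kappa c_{d,0}-o(1))N^{1/d}\log N\big).
$$

*Proof.* Let $n$ be maximal with $\binom{n+d}d\le\binom{d+2}2\lfloor N/2\rfloor$, so that $n\sim\kappa n_*$. By Fact A.5, for large $N$ there are $\lfloor N/2\rfloor$ real points $a_i$ such that no nonzero polynomial of degree at most $n$ vanishes to order three at all of them.

We have $\partial_x^\alpha(x^\beta e^{a\cdot x})|_{x=0}=\partial_a^\beta a^\alpha$. By transposition, every $F$ of degree at most $n$ is the degree-$n$ Taylor polynomial of some $f=\sum_iQ_ie^{a_i\cdot x}$ with $\deg Q_i\le2$. If $F$ is homogeneous of degree $j$, then $\eta^{-j}f(\eta x)\to F$ in $H^t(\Omega)$ as $\eta\to0$. Summing over homogeneous parts shows that every $gF$ is a limit of sums $\sum_iQ_{i,\eta}\,g\,e^{\eta a_i\cdot x}$ with $\deg Q_{i,\eta}\le2$.

For a Gaussian $\phi$ and a quadratic $Q$, the product $Q\phi$ is the limit of $(\phi e^{\rho Q}-\phi)/\rho$ as $\rho\to0$. For small $\rho$ this is a combination of two Gaussians. So $gF$ lies in the closure of $\mathcal T_N^0$, and the first estimate in (5.2) finishes the proof. ∎

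## 8. Discussion and Conclusions

With a fixed covariance and random means, Gaussian Whitney forms approximate the native ball with the best leading exponent available to any linear space of their dimension. In positive degree, training changes neither this exponent nor the algebraic orders for finite smoothness. Training can still help for special targets, at small $N$, and in the lower-order factors.

The results concern approximation in exact arithmetic. The coefficients in Lemma 3.1 can be very large, and nothing is claimed about condition numbers or inf-sup stability of general mixed methods. The $o(1)$ terms may also decay slowly, since the proofs discard factors $e^{O(n)}$ against $\sqrt{n!}$.

Two questions remain open. One is the exact generic rank of $A_n$ for finite $N$. The other is the optimal trained constant in degree zero.

## Appendix A. Facts Used in the Proofs

**Fact A.1 (Schwartz–Zippel with multiplicities [8]).** Let $S$ be a finite subset of a field. Let $f$ be a nonzero polynomial over that field, in $r$ variables and of total degree at most $n$. Write $\operatorname{ord}_zf$ for the lowest total degree occurring in $y\mapsto f(z+y)$. Then

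$$
\sum_{z\in S^r}\operatorname{ord}_zf\le n\,(\#S)^{r-1}.
$$

In particular, $f$ vanishes on at most a fraction $n/\#S$ of $S^r$.

**Fact A.2 (Products of polynomials [12]).** If $f_1,f_2$ are real polynomials in $d$ variables of degrees at most $n_1,n_2$, then

$$
|f_1f_2|\ge2^{-d(n_1+n_2)}|f_1||f_2|.
$$

Indeed, the Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(f)\le|f|\le2^{d\deg f}\mathcal M(f)$.

**Fact A.3 (Sign patterns [16]).** Let $f_1,\dots,f_S$ be real polynomials of degree at most $\gamma$ in $D\le S$ variables, where $\gamma\ge1$. As $x$ ranges over $\mathbb R^D$, the truth values of the inequalities $f_j(x)>0$ form at most $(4e\gamma S/D)^D$ patterns. Warren states this for patterns without zeros. The present form follows by subtracting a sufficiently small positive constant from each polynomial.

**Fact A.4 (Polynomial and Hermite approximation).** Let $s>t\ge0$ and $j\ge1$ be integers.

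(i) On a fixed cube $\mathcal Q$, every $f\in H^s(\mathcal Q)$ has a polynomial approximant $F$ of total degree at most $j$ with $\|f-F\|_{H^t(\mathcal Q)}\le Cj^{t-s}\|f\|_{H^s(\mathcal Q)}$; see [4]. Also, every polynomial of degree at most $j$ satisfies $|F|\le C^j\|F\|_{L^2(\mathcal Q)}$, as one sees by expanding in Legendre polynomials.

(ii) Let $g$ be a fixed centered Gaussian. Let $gF$ be the $L^2$ projection of $f$ onto the polynomial multiples of $g$ of degree at most $j$. Then

$$
\|f-gF\|_{H^t(\mathbb R^d)}\le Cj^{(t-s)/2}\|f\|_{X^s},\qquad[F]\le C^j\sqrt{j!}\,\|f\|_{L^2}.
$$

For the first bound, change variables linearly so that $g=e^{-|x|^2/2}$. The projection then keeps the eigenfunctions of $|x|^2-\Delta$ with eigenvalue at most $2j+d$, and $\|f\|_{X^s}$ is equivalent to $\|(|x|^2-\Delta)^{s/2}f\|_{L^2}$; see [6]. For the second bound, expand $F$ in orthonormal Hermite polynomials and use $|\partial^\alpha\mathrm{He}_\beta(0)|/\sqrt{\beta!}\le\sqrt{\beta!}$. A fixed linear change of variables alters $[F]$ by a factor of at most $C^j$.
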